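# The Intrinsic Partial Correlation: Sharp Limits for Invariant Local Measures of Conditional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordinary partial correlation is invariant to linear adjustment for the conditioning variables. The local Gaussian partial correlation of Otneim and Tjøstheim is instead invariant to increasing transformations of the margins. We ask what it costs to have both invariances in a measure that equals the partial correlation for Gaussian laws, and that depends only on the joint density and the marginal distribution functions near a point. Either invariance can be had with two derivatives of the density. Together they cost as much as four: from $n$ independent observations of a $p$-variate density of Hölder smoothness $s>4$, no such measure has a minimax rate faster than $n^{-(s-4)/(2s+p)}$, even if the margins are known. We construct a measure that attains this rate near every Gaussian law with nonzero partial correlation, and that characterizes conditional independence among smooth positive densities. For Gaussian copulas near such a law, truncated to a shrinking window, we find the exact efficiency bound and a rank estimator that attains it over a range of bandwidths. Finally, we find the best power of a window-based test of conditional independence against a Gaussian alternative.

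## 1 Introduction

In a Gaussian population, one number gives the sign and the strength of the conditional dependence between two variables. In other populations both may change from one region to another. Otneim and Tjøstheim (2019) therefore introduced the local Gaussian partial correlation (LGPC), building on Hjort and Jones (1996) and Tjøstheim and Hufthammer (2013). They transform the margins to standard normality, fit a Gaussian density near a point, and report its partial correlation. For three variables and bandwidth $b$ they give the rate $\sqrt{nb^5}$.

Three improvements suggest themselves. One would like to recover the invariance to regression on the conditioning variables, which is what makes a correlation *partial*. One would like to dispense with the normal scores, which need data from the whole sample space. And one would like to use small windows.

Our aim is to determine how far these improvements can go, for all local measures at once. We show that the first two are possible, by constructing *the intrinsic partial correlation (IPC)*. We also show that either of them, if marginal invariance is kept, makes the measure as hard to estimate as a fourth derivative of the density. As for the third, no statistic computed from a window can consistently separate Gaussian conditional dependence from conditional independence unless $nb^{p+4}\to\infty$. For three variables this is $nb^7\to\infty$.

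The closest earlier measures are bivariate. Holland and Wang (1987) and Jones (1996) study the mixed derivative of the log density, which is constant for Gaussian laws but is not invariant. Sukeda and Sei (2024) divide it by the density, which makes it invariant but no longer constant. The IPC is obtained by differentiating the reciprocal of their ratio twice. Information bounds for *fully observed* Gaussian copulas are given by Klaassen and Wellner (1997), Hoff, Niu, and Wellner (2014) and Segers, van den Akker, and Werker (2014). Deep and Deep (2026) study the limits of bandwidth selection for the local Gaussian correlation. Optimal rates for a given derivative are classical (Stone 1980; Tsybakov 2009), and we use the standard two-point method. What is new here is that the bounds hold whichever measure is chosen.

Section 2 sets out the requirements, and Section 3 defines the IPC. Estimation is treated in Section 4 and testing in Section 5. The longer proofs are in the Appendix.

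## 2 Local measures of conditional dependence

Let $p\ge3$, and let $\mathcal F$ be the class of strictly positive, infinitely differentiable densities on $\mathbb R^p$. We study the dependence between $X_1$ and $X_2$ given $X^{(2)}=(X_3,\dots,X_p)$.

A *measure* assigns a number $T(f,x)$ to each $f\in\mathcal F$ and $x\in\mathbb R^p$. It is *local* if $T(f,x)=T(g,x)$ whenever $f=g$ near $x$ and, for each $i$, their $i$th marginal distribution functions agree near $x_i$. It is *strictly local* if $f=g$ near $x$ is enough. It is *invariant* under a map $H$ if $T(f^H,H(x))=T(f,x)$, where $f^H$ is the density of $H(X)$.

Anything computed from the normal score density near a point is local. This includes the small-bandwidth limit, where it exists, of the trivariate LGPC with a compactly supported kernel. The pairwise LGPC uses bivariate margins and lies outside our framework, as do measures based on conditional copulas (Veraverbeke, Omelka, and Gijbels 2011).

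We consider the following properties.

1. $-1\le T\le1$.
2. If $f$ is Gaussian, $T(f,x)$ is the ordinary partial correlation.
3. $T(f,\cdot)\equiv0$ if and only if $X_1\perp X_2\mid X^{(2)}$.
4. $T$ is invariant under increasing diffeomorphisms of the individual coordinates.
5. $T$ is invariant under adding a linear function of $X^{(2)}$ to $X_1$ or to $X_2$.

The first four are taken from Otneim and Tjøstheim (2019, Section 3.2). They state property 3 for densities of locally Gaussian form only, a restriction to which we return in Section 5.3.

A *Gaussian copula density* is the image $f$ of a Gaussian density under a map as in property 4. If that Gaussian has precision matrix $\Omega$, properties 2 and 4 force $T(f,x)$ to equal
$$\alpha(f)=-\Omega_{12}/\sqrt{\Omega_{11}\Omega_{22}}.$$

Write $\ell=\log f$, with subscripts for partial derivatives. The normalized Holland–Wang function
$$\frac{\ell_{12}}{\sqrt{\max(\ell_{11}\ell_{22},\,\ell_{12}^2)}},\qquad 0/0=0, \tag{1}$$
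has properties 1, 2, 3 and 5. Computed from the normal score density, when the margins are smooth, it has properties 1–4. So each invariance alone needs only two derivatives. The next two results explain why the combination is different.

**Proposition 1.** *Let $T$ be local with properties 4 and 5. If $f,g\in\mathcal F$ agree near $x$ and have the same margins for $X_3,\dots,X_p$, then $T(f,x)=T(g,x)$.*

Such a measure can make no use of the normal scores of $X_1$ and $X_2$. It must find the Gaussian scale in the shape of the density, and the low-order shape says little.

**Theorem 1.** *Let $f$ be Gaussian with $\alpha(f)\ne0$, let $x\in\mathbb R^p$, and let $a\in(-1,1)$ have the sign of $\alpha(f)$. There is a Gaussian copula density $g$ with $\alpha(g)=a$ and $g(y)-f(y)=O(|y-x|^4)$.*

Thus the density and its first three derivatives reveal the sign of the partial correlation and nothing about its size. The proofs are in Sections 7.1 and 7.2.

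## 3 The intrinsic partial correlation

### 3.1 Definition

For a Gaussian density, $\ell_j$ is an affine function of $y_i$. For a Gaussian copula density with $\ell_{ij}\neq0$, the map $y_i\mapsto\ell_j(y)$ therefore recovers the latent normal scale of $X_i$, up to an affine change. We measure the curvature of the log density on that scale. For $i\ne j$ and $\ell_{ij}\ne0$, put
$$\omega_{ij}=-\ell_{ij}\,\partial_i\Big\{\frac1f\,\partial_i\Big(\frac f{\ell_{ij}}\Big)\Big\}
=-\ell_{ii}+\frac{\ell_{iiij}+\ell_i\ell_{iij}}{\ell_{ij}}-\frac{2\ell_{iij}^2}{\ell_{ij}^2}. \tag{2}$$
The IPC is
$$\alpha^*(f,x)=\frac{\ell_{12}}{\sqrt{\max(\omega_{12}\omega_{21},\,\ell_{12}^2)}}, \tag{3}$$
evaluated at $x$, with $\alpha^*=0$ where $\ell_{12}=0$.

### 3.2 Properties

*The IPC is strictly local and has properties 1–5.*

Strict locality and property 1 are immediate. For a Gaussian density, $\ell_{12}=-\Omega_{12}$, and if this is nonzero then $\omega_{12}=\Omega_{11}$ and $\omega_{21}=\Omega_{22}$. This gives property 2. The IPC has the sign of $\ell_{12}$. Moreover, $\ell_{12}\equiv0$ exactly when $f$ is a function of $(y_1,y^{(2)})$ times a function of $(y_2,y^{(2)})$. This gives property 3.

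For properties 4 and 5, consider any diffeomorphism
$$H(y)=\big(h_1(y_1,y^{(2)}),\,h_2(y_2,y^{(2)}),\,h_3(y^{(2)})\big)$$
with $h_i'=\partial h_i/\partial y_i>0$ for $i=1,2$. The density of $H^{-1}(X)$ is $\tilde f=(f\circ H)h_1'h_2'J$, where $J$ depends only on $y^{(2)}$. Hence $\tilde\ell_{12}=h_1'h_2'\,\ell_{12}\circ H$ and $\tilde f/\tilde\ell_{12}=J\,(f/\ell_{12})\circ H$. It follows that
$$\frac1{\tilde f}\,\partial_1\Big(\frac{\tilde f}{\tilde\ell_{12}}\Big)=\frac1{h_2'}\Big\{\frac1f\,\partial_1\Big(\frac f{\ell_{12}}\Big)\Big\}\circ H.$$
Since $h_2'$ does not depend on $y_1$, we get $\tilde\omega_{12}=(h_1')^2\omega_{12}\circ H$. Likewise $\tilde\omega_{21}=(h_2')^2\omega_{21}\circ H$, and the factors cancel in (3).

Multiplying $f$ by a constant also leaves (3) unchanged. The partial correlation of a Gaussian copula density is therefore identified by its truncation to any box, with no knowledge of the margins.

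## 4 Estimating conditional dependence via the IPC

### 4.1 Estimation by local ranks

Fix $x$ and call $B_b=x+[-b,b]^p$ the *window*. One may estimate the IPC by inserting a kernel density estimate in (3). There is also an estimator that uses only the ranks within the window.

Suppose that $N$ observations fall in $B_b$. Let $R_{ki}$ be the rank of the $k$th of them in coordinate $i$, and put $\hat S_{ki}=2R_{ki}/(N+1)-1$. With the Legendre polynomials $P_1(t)=t$, $P_2(t)=(3t^2-1)/2$ and $P_3(t)=(5t^3-3t)/2$, define
$$\hat\theta^{ij}_r=\frac{3(2r+1)}N\sum_{k=1}^NP_r(\hat S_{ki})\hat S_{kj},\qquad i\neq j,\quad r=1,2,3.$$
These are rank versions of the L-comoments of Serfling and Xiao (2007), and $\hat\theta_1^{ij}$ is proportional to Spearman's coefficient. Put
$$\hat W_i=\frac{\sum_{j\in J_i}\{15\,\hat\theta_1^{ij}\hat\theta_3^{ij}-18(\hat\theta_2^{ij})^2\}}{\sum_{j\in J_i}(\hat\theta_1^{ij})^2},\qquad
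\hat\alpha=\frac{\hat\theta_1^{12}}{\sqrt{\max\{\hat W_1\hat W_2,(\hat\theta_1^{12})^2\}}}, \tag{4}$$
with $\hat\alpha=0$ if $\hat\theta_1^{12}=0$. The *simple* estimator has $J_1=\{2\}$ and $J_2=\{1\}$. The *pooled* estimator has $J_i=\{j:j\ne i\}$.

### 4.2 Asymptotic theory

We begin with the bound over all measures and all estimators. Fix a Gaussian density $f$ with standard normal margins, and fix $s,L>0$. Let $\mathcal H$ consist of the $g\in\mathcal F$ with standard normal margins whose Hölder distance from $f$ satisfies $\|g-f\|_{C^s(B_1)}\le L$. For $n$ independent observations, put
$$\mathcal R_n(T)=\inf_{\hat T}\ \sup_{g\in\mathcal H}\mathrm E_g|\hat T-T(g,x)|.$$
A *window statistic* is a function of $n$ and of the observations in $B_b$. Define $\mathcal R_{n,b}(T)$ in the same way, with the infimum restricted to window statistics.

**Theorem 2.** *There are constants $c,C>0$, depending only on $f,x,s,L$, such that the following hold for all $n\geq1$ and $0<b\le1$.*

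*(a) Let $T$ have properties 2 and 4. Suppose that it is either local with property 5, or strictly local. Then*
$$\mathcal R_n(T)\ge c\,n^{-\max(s-4,0)/(2s+p)},\qquad \mathcal R_{n,b}(T)\ge c\min\{1,(nb^{p+8})^{-1/2}\}.$$

*(b) If $\alpha(f)\ne0$, $s>4$ and $L$ is small enough, then*
$$\mathcal R_n(\alpha^*)\le C\,n^{-(s-4)/(2s+p)},\qquad \mathcal R_{n,b}(\alpha^*)\le C\{(nb^{p+8})^{-1/2}+b^{s-4}\}.$$

*(c) If $f$ has independent coordinates and $T$ is strictly local with properties 2 and 4, then $\mathcal R_n(T)\ge1$.*

*Proof.* See Section 7.3.

For $s\le4$, part (a) rules out uniformly consistent estimation. By comparison, the argument for (b) gives the rate $n^{-(s-2)/(2s+p)}$ for either version of (1) as soon as $s>2$.

Part (c) says that, near independence, no estimator of a strictly local measure with properties 1, 2 and 4 has smaller maximal risk than the constant $0$. This obstruction needs a third variable. For $p=2$, replace $\ell_{12}^2$ in the maximum in (3) by $\ell_{12}^2+4\pi^2f^2$. Invariance is kept, and so is property 2, because a bivariate Gaussian density satisfies $2\pi f\le\sqrt{\det\Omega}$. The new measure is bounded by $|\ell_{12}|/(2\pi f)$, so it is a continuous function of $f$ and its first four derivatives, even at independence.

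We next find the exact constant for a truncated sample.

**Theorem 3.** *Let $N$ independent observations be drawn from $f_N\in\mathcal F$ truncated to $B_b$. Assume that*

1. *$f_N\to f\in\mathcal F$ with all derivatives, uniformly on a neighborhood of $x$;*
2. *$b\to0$, $Nb^8\to\infty$ and $Nb^{12}\to0$;*
3. *$f$ satisfies $\omega_{12}\omega_{21}>\ell_{12}^2>0$ at $x$.*

*Then the simple estimator satisfies*
$$\sqrt{Nb^8}\,\{\hat\alpha-\alpha^*(f_N,x)\}\xrightarrow{\mathcal L}\mathcal N\Big(0,\ \frac{4725\,\alpha^*(f,x)^2}{4\,\ell_{12}^2}\big(\omega_{12}^{-2}+\omega_{21}^{-2}\big)\Big).$$
*If, in addition, $f$ is Gaussian and the $f_N$ are Gaussian copula densities, the pooled estimator satisfies the same statement with variance*
$$V=\frac{4725}4\,\alpha(f)^2\sum_{i=1}^2\frac1{\Omega_{ii}^2\sum_{j\ne i}\Omega_{ij}^2}. \tag{5}$$

**Theorem 4.** *Let $f$ be Gaussian with $\alpha(f)\ne0$, and let $b\to0$ with $Nb^8\to\infty$. There are Gaussian copula densities $f_{N,u}$, $u\in\mathbb R^2$, which satisfy condition 1 of Theorem 3 uniformly for bounded $u$ and have the following property. For every estimator $\tilde\alpha$ based on the truncated sample, and every continuous nondecreasing $w\ge0$,*
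$$\lim_{M\to\infty}\liminf_{N\to\infty}\sup_{|u|\le M}\mathrm E_{N,u}\,w\big(\sqrt{Nb^8}\,|\tilde\alpha-\alpha(f_{N,u})|\big)\ \ge\ \mathrm E\,w(\sqrt V|Z|),\qquad Z\sim\mathcal N(0,1).$$
*If $w$ is bounded and $Nb^{12}\to0$, the pooled estimator attains equality.*

The proofs are in Sections 7.4 and 7.5. Theorem 4 shows that the cost is present even when the Gaussian copula model is exactly true.

### 4.3 Examples

First take the conditionally Gaussian example of Otneim and Tjøstheim (2019). Here $X_3$ is uniform on $(-1,1)$, and $(X_1,X_2)$ given $X_3$ is standard bivariate normal with correlation $X_3$. In the interior of the support, formula (3) gives $\alpha^*=x_3$ exactly.

Next let $(X_1,X_2)$ have a Frank copula other than independence, and be independent of $X^{(2)}$. Then $f/\ell_{12}$ does not depend on $(y_1,y_2)$ (Sukeda and Sei 2024), so $|\alpha^*|=1$ however weak the dependence is. The IPC shows that our bounds are sharp, but far from Gaussian copulas its magnitude should not be read as a strength of dependence.

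Finally, take three standard normal variables with all correlations equal to $1/2$. Then $\alpha=1/3$ and $V=700/3$. With $b=1/2$, the asymptotic variance $V/(Nb^8)$ calls for about six million observations *in the window* to reach a standard error of $0.1$. To the same order of approximation, the test in the next section detects the sign with about 3,600, at level 5% and power 80%.

## 5 Testing for conditional independence

### 5.1 Known limits

Shah and Peters (2020) show that a test which is valid under every absolutely continuous conditionally independent law has no power beyond its level. Neykov, Balakrishnan, and Wasserman (2021) obtain separation rates under smoothness assumptions. Our question concerns one fixed smooth null and one fixed Gaussian alternative, with the test confined to a window. No invariance is required.

### 5.2 The most powerful window test

**Theorem 5.** *Let $f$ be Gaussian with standard normal margins and $\alpha(f)>0$. There is an $f_0\in\mathcal F$, with standard normal margins and $X_1\perp X_2\mid X^{(2)}$, for which the following holds. Take $n$ independent observations, let $nb^{p+4}\to\lambda\in[0,\infty)$, and let $0<\eta<1$. Every window test of asymptotic level at most $\eta$ under $f_0$ has asymptotic power under $f$ at most*
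$$\Phi\{\sigma-\Phi^{-1}(1-\eta)\},\qquad \sigma^2=2^p\lambda f(x)\,\Omega_{12}^2/9. \tag{6}$$
*If $\lambda>0$, the Spearman test that rejects when $\sqrt N\,\hat\theta_1^{12}/3>\Phi^{-1}(1-\eta)$ attains (6). It has asymptotic level $\eta$ under each conditionally independent density in $\mathcal F$.*

*Proof.* See Section 7.6.

### 5.3 Comparing with the LGPC

A consistent estimator of a measure with properties 2 and 3 would separate $f$ from $f_0$. By Theorem 5, a window estimator can do so only if $nb^{p+4}\to\infty$.

With known margins and a compactly supported kernel, the trivariate LGPC estimator is a window statistic. For $b=n^{-1/6}$ we have $nb^5\to\infty$ but $nb^7\to0$. If the rate $\sqrt{nb^5}$ holds at this bandwidth under both $f$ and $f_0$, the quantity being estimated cannot have both properties.

Restricting property 3 to the locally Gaussian family does not remove the conflict. Write $\psi(y,R)$ for the centered normal density with correlation matrix $R$.

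**Proposition 2.** *Let $p=3$ and $x_1x_3\ne0$. There are a Gaussian $f$ with $\alpha(f)\ne0$ and a conditionally independent $f_0(y)=\psi(y,R(y))$ in $\mathcal F$, both with standard normal margins, such that the total variation distance between the laws of any window statistic under $f$ and $f_0$ tends to zero when $nb^7\to0$. Here $\rho_{12}(y)=\rho_{23}(y)=0$, and $\rho_{13}$ depends only on $(y_1,y_3)$.*

The proof is also in Section 7.6.

## 6 Conclusion and outlook

A local partial correlation can have all four properties proposed for the LGPC, be invariant to regression adjustment, and make no use of the margins. The unavoidable price is a variance of order $1/(nb^{p+8})$. Detecting the sign of the dependence requires only $nb^{p+4}\to\infty$, and Spearman's coefficient in the window does this optimally against Gaussian alternatives. The normal score transformation is thus more than a computational convenience, since it saves two derivatives.

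We have treated independent observations at a fixed point. It would be natural to extend the rank estimator to mixing time series, and to find the best rate near independence for local measures with properties 1–5.

## 7 Appendix

Except in Section 7.6, we place the origin at $x$.

### 7.1 Proof of Proposition 1

Let $k$ be smooth with compact support. For large $K$, the map $h(t)=k(t)+Kt$ is an increasing diffeomorphism. Replace $X_3$ by $h(X_3)$, add it to $X_1$, restore $X_3$, and subtract $KX_3$ from $X_1$. By properties 4 and 5, $T$ is invariant under the resulting map $H:y_1\mapsto y_1+k(y_3)$.

Let $D$ be smooth with compact support. Let $e$ be a smooth compactly supported density in $(y_2,\dots,y_p)$ that vanishes unless $y_3\in[1,2]$. We claim that if $q$ and $q+D'(y_1)e$ both belong to $\mathcal F$, they have the same value of $T$ at $0$.

Choose $k=0$ near $0$ and $k=A$ on $[1,2]$. After $H$ is applied, the two densities differ by $D'(y_1-A)e$, which vanishes near $0$. Their first marginal distribution functions differ by $D(y_1-A)$, which vanishes near $0$ for large $A$. Their other margins coincide. Locality proves the claim, and the same argument applies to the second coordinate.

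Now put $f_t=f+t(g-f)$ for $0\le t\le1$. For $i=1,2$, choose a smooth compactly supported $D_i$ that equals, near $0$, the $i$th marginal distribution function of $g$ minus that of $f$. Choose $e_i$ as above, in the variables other than $y_i$. For small $|\epsilon|$ with $t+\epsilon\in[0,1]$, the density
$$f_t+\epsilon D_1'(y_1)e_1+\epsilon D_2'(y_2)e_2$$
belongs to $\mathcal F$. It has the same value of $T$ as $f_t$ by the claim, and the same value as $f_{t+\epsilon}$ by locality. So $T(f_t,0)$ is locally constant in $t$, and hence constant. ∎

### 7.2 Deforming a Gaussian density, and proof of Theorem 1

The following construction works in any dimension. Write a Gaussian density as
$$\log f(y)=\kappa(\Omega)+m^Ty-\tfrac12y^T\Omega y,\qquad \kappa(\Omega)=\tfrac12\log\det\frac{\Omega}{2\pi}-\tfrac12m^T\Omega^{-1}m,$$
and keep $m$ fixed. With $\Sigma=\Omega^{-1}$ and $\mu=\Sigma m$,
$$\partial\kappa/\partial\Omega_{ii}=\tfrac12(\Sigma_{ii}+\mu_i^2)>0. \tag{7}$$

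Let $\delta$ and $d$ be vectors such that $\Omega_\delta=\Omega+\operatorname{diag}(\delta)$ is positive definite. Let $G_i$ solve, near $0$, the differential equation
$$\log G_i'(t)+m_iG_i(t)-\tfrac12(\Omega_{ii}+\delta_i)G_i(t)^2=d_i+m_it-\tfrac12\Omega_{ii}t^2,\qquad G_i(0)=0.$$
For coefficients in a bounded set, the solutions exist on a common interval and are jointly smooth in $t$ and the coefficients.

When $d_i=0$, differentiation gives $G_i'(0)=1$, $G_i''(0)=0$ and $G_i'''(0)=\delta_i$. When also $\delta_i=0$, we have $G_i(t)=t$. In general $G_i'(0)=e^{d_i}$. Therefore
$$G_i(t)=e^{d_i}t+\delta_it^3/6+O(|d_i|t^2+|\delta_i|t^4). \tag{8}$$

Extend each $G_i$ from a smaller interval to an increasing diffeomorphism of $\mathbb R$. With $G=(G_1(y_1),\dots,G_p(y_p))$, set
$$f_{\delta,d}(y)=\exp\{\kappa(\Omega_\delta)+m^TG-\tfrac12G^T\Omega_\delta G\}\prod_iG_i'(y_i).$$
This is a Gaussian copula density with
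$$\alpha(f_{\delta,d})=-\Omega_{12}/\sqrt{(\Omega_{11}+\delta_1)(\Omega_{22}+\delta_2)}. \tag{9}$$
By the differential equations, near $0$,
$$\log\frac{f_{\delta,d}}f=\kappa(\Omega_\delta)-\kappa(\Omega)+\sum_id_i-\sum_{i<j}\Omega_{ij}(G_iG_j-y_iy_j). \tag{10}$$
In particular, (8) gives
$$\kappa(\Omega_\delta)=\kappa(\Omega)\quad\Longrightarrow\quad f_{\delta,0}(y)-f(y)=O(|y|^4). \tag{11}$$

To prove Theorem 1, choose $\Omega_{11}+\delta_1=\Omega_{22}+\delta_2=|\Omega_{12}/a|$. Choose $\delta_4,\dots,\delta_p$ so large that $\Omega_\delta$ with its third row and column deleted is positive definite. Then $\Omega_\delta$ is positive definite for $\delta_3$ in an open half-line. At its left end the determinant tends to $0$, so $\kappa\to-\infty$. As $\delta_3\to\infty$, the determinant tends to infinity while $m^T\Omega_\delta^{-1}m$ decreases, so $\kappa\to\infty$. Some $\delta_3$ therefore gives $\kappa(\Omega_\delta)=\kappa(\Omega)$. Now apply (9) and (11). ∎

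### 7.3 Proof of Theorem 2

*Patching without changing the margins.* Let $\chi$ be smooth, supported in $[-1,1]^p$ and equal to $1$ near $0$. Let $\xi$ be a smooth density supported in $[1/2,1]$. Define
$$M_iv=h^{-1}\xi(y_i/h)\int v\,dy_i,\qquad \Gamma_hv=(I-M_1)(I-M_2)\{\chi(\cdot/h)v\}.$$
Then $\Gamma_hv$ equals $v$ near $0$ and is supported in $B_h$. Its integrals over $y_1$ and over $y_2$ both vanish. Adding it to a density therefore changes no univariate margin.

*A curve of densities for part (a).* We construct a Gaussian $f_0$, as close to $f$ as we wish, and densities $f_t\in\mathcal F$ for small $t\geq0$, such that

- $f_t(y)$ is jointly smooth near $(t,y)=(0,0)$, and $f_t(y)-f_0(y)=O(|y|^4)$;
- $T(f_t,0)=a(t)$, where $a$ is an explicit function with $a'(0)\ne0$.

If $T$ is strictly local, take any nearby Gaussian $f_0$ with $\alpha(f_0)\ne0$. Deform it with $d=0$ and $\delta=(t,0,\delta_3(t),0,\dots,0)$, where $\delta_3(t)$ keeps $\kappa$ constant. This is possible by (7) and the implicit function theorem. Both requirements follow from (9) and (11).

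If $T$ is local with property 5, take $f_0$ with $\alpha(f_0)\ne0$ and with the same law of $X^{(2)}$ as $f$. Subtracting linear functions of $X^{(2)}$ turns $f_0$ into a bivariate Gaussian density times the density of $X^{(2)}$. Let $\mu,\Sigma,\Omega$ refer to the bivariate factor, and put $r_i=1+\mu_i^2/\Sigma_{ii}$. After a small shift of the mean of $X_1$, we may assume $r_1\ne r_2$.

Deform this factor with $d=0$ and $\delta=(t,\delta_2(t))$, keeping $\kappa$ constant, and undo the linear map. Since $\Sigma_{11}\Omega_{11}=\Sigma_{22}\Omega_{22}$, equation (7) gives $r_1/\Omega_{11}+r_2\delta_2'(0)/\Omega_{22}=0$. By properties 2, 4 and 5, $a(t)$ is given by (9), and so
$$a'(0)=-\frac{\alpha(f_0)}{2\Omega_{11}}\Big(1-\frac{r_1}{r_2}\Big)\ne0.$$
In this case the law of $X^{(2)}$ does not depend on $t$.

*Proof of (a).* For $h$ at most a small fixed $h_0$, put
$$g_0=f+\Gamma_1(f_0-f),\qquad g_t=g_0+\Gamma_h(f_t-f_0).$$
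Choose $f_0$ so close to $f$ that $g_0>0$ and $\|g_0-f\|_{C^s(B_1)}\le L/2$. The function $g_t$ has the margins of $f$, equals $f_t$ near $0$, and is positive for small $t$. Hence $T(g_t,0)=a(t)$, by strict locality in the first case and by Proposition 1 in the second.

Taylor's theorem gives $\partial^\nu(f_t-f_0)=O(t|y|^{\max(4-|\nu|,0)})$. Thus $g_t-g_0=th^4v_{t,h}(y/h)$, where $v_{t,h}$ is supported in the unit cube and has derivatives of each order bounded uniformly in $t$ and $h$. Consequently
$$\|g_t-g_0\|_{C^s}\le Cth^{4-s},\qquad \int\frac{(g_t-g_0)^2}{g_0}\le Ct^2h^{p+8}.$$

Take $h=h_0n^{-1/(2s+p)}$ and $t=\epsilon h^{\max(s-4,0)}$, with $\epsilon$ small. Then $g_t\in\mathcal H$, and $n$ times the chi-squared divergence is $O(\epsilon^2)$. The total variation distance $\Delta$ between the two sample laws is therefore at most $1/2$. The first bound follows from the two-point inequality
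$$\max_{g\in\{g_0,g_t\}}\mathrm E_g|\hat T-T(g,0)|\ge\tfrac12|a(t)-a(0)|(1-\Delta). \tag{12}$$

For the window bound keep $h=h_0$, so that $|g_t-g_0|\le Ct|y|^4$. Collapse the complement of $B_b$ to one point, whose probability is bounded away from zero. The chi-squared divergence between the collapsed laws is at most $Ct^2b^{p+8}$. Take $t=\epsilon\min\{1,(nb^{p+8})^{-1/2}\}$ and use (12).

*Proof of (b).* Use a smooth kernel, supported in the unit cube, whose moments of orders $1,\dots,\lceil s\rceil$ vanish. For $|\nu|\le4$, the kernel estimate of $\partial^\nu g(0)$ has bias $O(b^{s-|\nu|})$ and variance $O(1/(nb^{p+2|\nu|}))$, uniformly over $\mathcal H$.

Regard (3) as a function of the vector of these derivatives, set to $0$ where it is undefined. It is bounded. It is also smooth on a closed ball around the vector for $f$, since $\Omega_{11}\Omega_{22}>\Omega_{12}^2>0$. For small $L$, the vector for $g$ lies in the concentric ball of half the radius. The plug-in error is then at most a constant times the error in the derivatives. This proves the window bound, and $b=n^{-1/(2s+p)}$ gives the other.

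*Proof of (c).* Fix $0<|a|<1$. Let $f^\epsilon$ be the Gaussian density obtained from $f$ by keeping the mean and changing $\Omega_{12}=\Omega_{21}$ to $-\epsilon\operatorname{sgn}(a)$. By the proof of Theorem 1 and (10), there is a Gaussian copula density with partial correlation $a$ that agrees near $0$ with
$$v_\epsilon=f^\epsilon\exp\{\epsilon\operatorname{sgn}(a)(G_1G_2-y_1y_2)\}.$$
Here $\delta_1=\delta_2=\epsilon/|a|-1$ stay bounded, and $G_3,\dots,G_p$ do not appear. So $v_\epsilon$ is defined on a fixed cube $B_{h_0}$, where it converges to $f$ with all derivatives as $\epsilon\to0$.

For small $\epsilon$, the density $f+\Gamma_{h_0}(v_\epsilon-f)$ belongs to $\mathcal H$, and it has $T=a$ by strict locality. It converges to $f$ in total variation. Apply the two-point inequality to the densities for $a$ and $-a$, and let $\epsilon\to0$ with $n$ fixed. This gives $\mathcal R_n(T)\ge|a|$. Let $|a|\to1$. ∎

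### 7.4 Proof of Theorem 3

Let $X$ have density $f$ truncated to $B_b$. Let $S_i$ be the increasing transform of $X_i$ that is uniform on $[-1,1]$, and put $\theta_r^{ij}=3(2r+1)\mathrm E\{P_r(S_i)S_j\}$. The case $r=1$ below is the Spearman analogue of expansions in Jones (1996) and Sukeda and Sei (2024).

**Lemma 1.** *As $b\to0$, $\theta_r^{ij}=b^{r+1}\{\lambda_r^{ij}+O(b^2)\}$, where*
$$\lambda_1^{ij}=\ell_{ij},\qquad \lambda_2^{ij}=\frac{\ell_{iij}-\ell_i\ell_{ij}}3,\qquad \lambda_3^{ij}=\frac{\ell_{iiij}-3\ell_i\ell_{iij}+(2\ell_i^2-\ell_{ii})\ell_{ij}}{15}.$$
*The remainder is uniform along sequences satisfying condition 1 of Theorem 3.*

*Proof.* Let $\Lambda(y)$ be $\ell(y)-\ell(0)$ minus the sum of its restrictions to the coordinate axes. Its Taylor expansion consists of the mixed monomials of $\ell$. The density of $X/b$ is proportional to $e^{\Lambda(bt)}\prod_kq_k(t_k)$, where $q_k$ is a density on $[-1,1]$ proportional to $\exp\{b\ell_kt+b^2\ell_{kk}t^2/2+O(b^3)\}$.

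Each $q_k$ has mean $O(b)$, and $\Lambda(bt)=b^2\sum_{k<l}\ell_{kl}t_kt_l+O(b^3)$. The $k$th marginal density is therefore $q_k\{1+O(b^3)\}$. Inverting its distribution function gives $X_k/b=\tau_k(S_k)$, where
$$\tau_k(s)=s+\tfrac12b\ell_k(1-s^2)+\tfrac16b^2(2\ell_k^2-\ell_{kk})(s^3-s)+O(b^3). \tag{13}$$

Put $Q(s)=\Lambda(b\tau_1(s_1),\dots,b\tau_p(s_p))$. The density of $S$ with respect to the uniform law is $\exp\{Q+\sum_ka_k(s_k)\}$ with $a_k=O(b^3)$. It thus equals
$$1+\sum_ka_k(s_k)+Q+\tfrac12Q^2+O(b^5).$$
The first two terms are orthogonal to $P_r(s_i)s_j$. The term $Q^2$ is $O(b^4)$, and its leading part has degree at most two in $s_i$. It therefore contributes $O(b^{r+2})$ for each $r\le3$.

A monomial $y^\nu$ of $\Lambda$ contributes only if $\nu_i,\nu_j\ge1$. By (13), its contribution is then $O(b^{|\nu|+\max(r-\nu_i,0)})$. This is $O(b^{r+2})$ unless the monomial is $y_i^ky_j$ with $k\le r$. So, up to $O(b^{r+2})$, $\theta_r^{ij}$ is the coefficient of $P_r$ in
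$$b^2\ell_{ij}\tau_i+\tfrac12b^3\ell_{iij}\tau_i^2+\tfrac16b^4\ell_{iiij}\tau_i^3.$$
To leading order, the coefficients of $P_2$ in $\tau_i$ and $\tau_i^2$ are $-b\ell_i/3$ and $2/3$. Those of $P_3$ in $\tau_i,\tau_i^2,\tau_i^3$ are $b^2(2\ell_i^2-\ell_{ii})/15$, $-2b\ell_i/5$ and $2/5$. This gives $\theta_r^{ij}=b^{r+1}\lambda_r^{ij}+O(b^{r+2})$.

Finally, the density proportional to $f(bt)$ makes sense for zero and negative $b$, and $\theta_r^{ij}$ is smooth in $b$. Reflection gives $\theta_r^{ij}(-b)=(-1)^{r+1}\theta_r^{ij}(b)$, so the term of order $b^{r+2}$ vanishes. All bounds involve only finitely many derivatives of $\ell$ near $0$. ∎

**Lemma 2.** *Let $N\to\infty$ and $b\to0$ under condition 1 of Theorem 3. Then $\sqrt N(\hat\theta_r^{ij}-\theta_r^{ij})$ are jointly asymptotically centered normal, with the covariances of $3(2r+1)P_r(U_i)U_j$ for $U$ uniform on $[-1,1]^p$.*

*Proof.* We have $\hat S_{ki}=(N+1)^{-1}\sum_l\operatorname{sgn}(X_{ki}-X_{li})$. Hence $\hat\theta_r^{ij}$ differs by $O(1/N)$ from a U-statistic with a fixed bounded kernel and mean $\theta_r^{ij}$. By the projection of Hoeffding (1948), $\hat\theta_r^{ij}-\theta_r^{ij}$ is an average of bounded independent centered terms, plus a remainder that is $O(1/N)$ in $L^2$.

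The density of $X/b$ tends uniformly to that of $U$, so the projection function tends uniformly to its value under the uniform law. That value is $3(2r+1)P_r(t_i)t_j$, because the other terms contain a factor $\mathrm EU_j=0$ or $\mathrm EP_r(U_i)=0$. The Lindeberg theorem completes the proof. ∎

By homogeneity, $\hat\alpha$ is unchanged if each $\hat\theta_r^{ij}$ in (4) is replaced by $\hat\lambda_r^{ij}=\hat\theta_r^{ij}/b^{r+1}$. Let $\lambda_r^{ij}$ refer to $f_N$. By the lemmas and condition 2, $\sqrt{Nb^8}(\hat\lambda_r^{ij}-\lambda_r^{ij})$ tends to zero in probability for $r=1,2$. For $r=3$ the limits are $\mathcal N(0,21)$, independently over ordered pairs $(i,j)$.

Expanding and comparing with (2) gives the identity
$$15\lambda_1^{ij}\lambda_3^{ij}-18(\lambda_2^{ij})^2=\ell_{ij}^2\,\omega_{ij}.$$
So the simple version of (4), evaluated at the $\lambda_r^{ij}$, equals $\alpha^*(f_N,x)$. For a Gaussian copula density the pooled version has the same value. Indeed, the calculation in Section 3.2 shows that $\omega_{ij}$ is the same for all $j$ with $\ell_{ij}\ne0$, while for the remaining $j$ we have $\ell_{ij}\equiv0$.

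By condition 3, the function (4) is smooth at the limit. Let $W_i$ be the limit of $\hat W_i/b^2$, so that $W_1=\omega_{12}$ and $W_2=\omega_{21}$. For $j\in J_i$, the derivative of $W_i$ with respect to $\lambda_3^{ij}$ is $15\ell_{ij}/\sum_{k\in J_i}\ell_{ik}^2$. The derivative of $\alpha^*$ with respect to $W_i$ is $-\alpha^*/(2W_i)$. Since $15^2\cdot21=4725$, the delta method gives both variances. ∎

### 7.5 Proof of Theorem 4

For large $N$, let $f_{N,u}=f_{\delta,d}$, where
$$\delta_i=u_i/\sqrt{Nb^8},\qquad d_i=-\delta_ib^2/10,\qquad i=1,2,$$
and the other components are zero. Smooth dependence on $(\delta,d)$ gives condition 1. By (8), uniformly for $|t|\le1$,
$$G_i(bt)=bt+\delta_ib^3P_3(t)/15+O(|\delta_i|b^4).$$
Inserting this in (10) gives, on the unit cube,
$$\log\frac{f_{N,u}(bt)}{f(bt)}=\text{const}+\frac{u^T\zeta(t)+O(b)}{\sqrt N},\qquad \zeta_i(t)=-\frac1{15}\sum_{j\ne i}\Omega_{ij}P_3(t_i)t_j.$$
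Under the uniform law, $\zeta$ has a diagonal covariance matrix $\mathcal I$ with $\mathcal I_{ii}=\sum_{j\ne i}\Omega_{ij}^2/4725$. Expanding the normalizing constant to second order, the log-likelihood ratio of the truncated sample is
$$u^T\Delta_N-\tfrac12u^T\mathcal Iu+o_P(1),\qquad \Delta_N=\frac1{\sqrt N}\sum_k\{\zeta(X_k/b)-\mathrm E\zeta(X_k/b)\}\xrightarrow{\mathcal L}\mathcal N(0,\mathcal I)$$
under $u=0$. By (9), $\sqrt{Nb^8}\{\alpha(f_{N,u})-\alpha(f)\}\to v^Tu$, where $v_i=-\alpha(f)/(2\Omega_{ii})$.

The Hájek–Le Cam minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) states that, under these two expansions, the local asymptotic minimax risk is at least the expected loss of a $\mathcal N(0,v^T\mathcal I^{-1}v)$ variable. Here $v^T\mathcal I^{-1}v=V$. Equality for the pooled estimator follows by applying Theorem 3 along arbitrary bounded sequences $u_N$. ∎

### 7.6 Proofs of Theorem 5 and Proposition 2

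*An extension step.* Let $a(y_1,y^{(2)})$ be smooth and positive. We construct a smooth positive $r$ that equals $a$ near $(x_1,x^{(2)})$, and whose standard Gaussian averages over $y_1$ and over $y^{(2)}$ are both identically $1$.

Let $\xi_1(y_1)$ and $\xi_2(y^{(2)})$ be smooth and compactly supported, with Gaussian mean $1$, vanishing near $x_1$ and $x^{(2)}$ respectively. Let $A_1v$ be $\xi_1$ times the Gaussian average of $v$ over $y_1$, and define $A_2$ likewise for $y^{(2)}$. Put
$$r=1+(I-A_1)(I-A_2)\{\chi_\epsilon(a-1)\}, \tag{14}$$
where $0\le\chi_\epsilon\le1$ is a smooth cutoff, equal to $1$ near the point and supported within distance $\epsilon$ of it. The terms containing $A_1$ or $A_2$ vanish near the point and are uniformly $O(\epsilon)$. The remaining part is a convex combination of $1$ and $a$. So $r$ is positive for small $\epsilon$ and has the required properties.

*Proof of Theorem 5.* Put $\gamma=-\Omega_{12}>0$. The logarithm of $f(y)\exp\{-\gamma(y_1-x_1)(y_2-x_2)\}$ has no $y_1y_2$ term. This function can therefore be written as $a_1(y_1,y^{(2)})\,a_2(y_2,y^{(2)})\prod_k\phi(y_k)$. Extend each $a_i$ to $r_i$ by (14), and put $f_0=r_1r_2\prod_k\phi(y_k)$. This density is conditionally independent and has standard normal margins. Near $x$,
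$$f/f_0=\exp\{\gamma(y_1-x_1)(y_2-x_2)\}.$$

Collapse the complement of $B_b$ to one point, and write the likelihood ratio of one collapsed observation as $1+v$. At the collapsed point, $v=O(b^{p+2})$. Thus $\mathrm E_0v=0$, $\sup|v|\to0$, and
$$n\mathrm E_0v^2=n(2b)^pf(x)\,\frac{\gamma^2b^4}9\,\{1+o(1)\}\to\sigma^2.$$
By the Lindeberg theorem, the log-likelihood ratio converges under $f_0$ to $\mathcal N(-\sigma^2/2,\sigma^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give (6).

Now let $\lambda>0$. Under any $g\in\mathcal F$, we have $N/\{n(2b)^p\}\to g(x)$ in probability. Conditionally on $N$, Lemma 2 shows that $\sqrt N(\hat\theta_1^{12}-\theta_1^{12})/3$ is asymptotically standard normal. By Lemma 1, $\sqrt N\theta_1^{12}/3$ tends in probability to $\sigma$ under $f$, and to $0$ whenever $\ell_{12}(x)=0$. This gives the level and the power. ∎

*Proof of Proposition 2.* Let $f=\psi(\cdot,R^*)$, with $\rho^*_{13}=0$ and a small $\rho^*_{12}\ne0$, so that $\alpha(f)\ne0$. Since $x_3\ne0$, the equation
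$$\rho^*_{12}(x_1-\rho^*_{12}x_2)+\rho^*_{23}(x_3-\rho^*_{23}x_2)=0$$
has a solution $\rho^*_{23}$ that tends to $0$ with $\rho^*_{12}$. The equation says that the second component of $(R^*)^{-1}x$ is $x_2$. Hence $q=f/\prod_k\phi(y_k)$ satisfies $\partial_2q(x)=0$.

Apply (14) to $a(y_1,y_3)=q(y_1,x_2,y_3)$, with all supports inside a fixed closed square around $(x_1,x_3)$ that avoids the axes. Put $f_0=r\prod_k\phi(y_k)$. Then $r=1$ outside the square, and $r\to1$ uniformly as $\rho^*_{12}\to0$.

The derivative of the standard bivariate normal log density with respect to its correlation, at zero, is $y_1y_3$. This is bounded away from zero on the square. For small $\rho^*_{12}$, the implicit function theorem therefore gives a smooth $\rho_{13}(y_1,y_3)$ with $f_0(y)=\psi(y,R(y))$.

Under $f_0$, $X_2$ is independent of $(X_1,X_3)$. Also $f/f_0=1+O(|y-x|^2)$ near $x$, so the collapsed laws have chi-squared divergence $O(b^7)$. The result follows when $nb^7\to0$. ∎

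## References

Deep, A., and G. Deep. 2026. "Local Gaussian Correlation in the Tails: A Scarcity Diagnostic, an Optimal Local Bandwidth, and the Limits of Adaptivity." arXiv:2607.03888.

Hjort, N. L., and M. C. Jones. 1996. "Locally Parametric Nonparametric Density Estimation." *The Annals of Statistics* 24: 1619–47.

Hoeffding, W. 1948. "A Class of Statistics with Asymptotically Normal Distribution." *The Annals of Mathematical Statistics* 19: 293–325.

Hoff, P. D., X. Niu, and J. A. Wellner. 2014. "Information Bounds for Gaussian Copulas." *Bernoulli* 20: 604–22.

Holland, P. W., and Y. J. Wang. 1987. "Dependence Function for Continuous Bivariate Densities." *Communications in Statistics: Theory and Methods* 16: 863–76.

Jones, M. C. 1996. "The Local Dependence Function." *Biometrika* 83: 899–904.

Klaassen, C. A. J., and J. A. Wellner. 1997. "Efficient Estimation in the Bivariate Normal Copula Model: Normal Margins Are Least Favourable." *Bernoulli* 3: 55–77.

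Neykov, M., S. Balakrishnan, and L. Wasserman. 2021. "Minimax Optimal Conditional Independence Testing." *The Annals of Statistics* 49: 2151–77.

Otneim, H., and D. Tjøstheim. 2019. "The Locally Gaussian Partial Correlation." arXiv:1909.09681. Published in *Journal of Business & Economic Statistics* 40 (2022). We refer to the 2019 version.

Segers, J., R. van den Akker, and B. J. M. Werker. 2014. "Semiparametric Gaussian Copula Models: Geometry and Efficient Rank-Based Estimation." *The Annals of Statistics* 42: 1911–40.

Serfling, R., and P. Xiao. 2007. "A Contribution to Multivariate L-Moments: L-Comoment Matrices." *Journal of Multivariate Analysis* 98: 1765–81.

Shah, R. D., and J. Peters. 2020. "The Hardness of Conditional Independence Testing and the Generalised Covariance Measure." *The Annals of Statistics* 48: 1514–38.

Stone, C. J. 1980. "Optimal Rates of Convergence for Nonparametric Estimators." *The Annals of Statistics* 8: 1348–60.

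Sukeda, I., and T. Sei. 2024. "Relative Local Dependence of Bivariate Copulas." arXiv:2407.16948.

Tjøstheim, D., and K. O. Hufthammer. 2013. "Local Gaussian Correlation: A New Measure of Dependence." *Journal of Econometrics* 172: 33–48.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W., and J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. Springer.

Veraverbeke, N., M. Omelka, and I. Gijbels. 2011. "Estimation of a Conditional Copula and Association Measures." *Scandinavian Journal of Statistics* 38: 766–80.
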